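\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{Simulating Pure Differential Privacy with Randomness\\ Doubly Logarithmic in the Universe Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every $\eps$-differentially private mechanism with $\eps\le 1$, whose input is a multiset of records from a finite universe $\cX$, can be simulated with $O(\log\log|\cX|+\log(1/\eps))$ random bits in expectation. The simulation is $(1+\gamma)\eps$-private, and it raises the expectation of a given $[0,1]$-valued loss by at most $\beta$ on every dataset, for arbitrary constants $\beta,\gamma>0$. The bound depends neither on the number of records nor on the output space, and both of its terms are necessary.

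We also consider $d$ linear queries over an arbitrary universe, on $n$ ordered records and with constant $\eps$. Expected error $n/100$ is achievable with $O(\log\log d)$ random bits once $n\ge 2^{d^c}$, for any constant $c>0$ and large $d$. Hence the $\Omega(\log d)$ lower bound for small $\eps$, whose range of validity was left open by Ghentiyala, Kamath, Kumar and Manurangsi, fails for constant $\eps$ already on datasets of subexponential size. Our mechanisms are not computationally efficient.
\end{abstract}

\section{Introduction}

No useful algorithm can satisfy differential privacy (DP)~\cite{DMNS06} without tossing coins, and large deployments toss a great many~\cite{GL20}. Canonne, Su and Vadhan~\cite{CSV25} asked how many are really needed. They studied the \emph{randomness complexity} of a mechanism, its expected number of random bits on the worst dataset. For $d$ counting queries they proved that $\log d+O(1)$ bits suffice for error polynomial in $d$, and that $\log d-O(1)$ bits are necessary when $\eps\le 1/d$. Ghentiyala~\cite{Ghe26} gave an efficient variant, and Kalinin and Pagh~\cite{KP26} studied a model in which some of the bits are public.

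Ghentiyala, Kamath, Kumar and Manurangsi~\cite{GKKM26} then showed that $O(\log d)$ bits are enough for the error $O(d/\eps)$ of the $K$-norm mechanism~\cite{HT10}. They asked whether $\log d$ bits remain necessary for larger $\eps$, and they proposed studying randomness against utility for other private tasks. These two questions are parts of a single one:
\begin{quote}\centering\slshape
If a task can be solved with pure DP at all,\\ how many random bits does it take to solve it equally well?
\end{quote}

\subsection{Our Results}

We answer this question up to a constant factor in the worst case over tasks. Datasets are multisets of any size over a finite universe $\cX$, and neighbors differ by adding or removing a record. A task is given by a loss $L(x,y)\in[0,1]$ for returning $y$ on the dataset $x$. No continuity of $L$ is assumed.

\begin{theorem}[Informal; See Theorem~\ref{thm:main}]\label{thm:intro-main}
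Let $\eps\le 1$ and let $\beta,\gamma>0$ be constants. For every $\eps$-DP mechanism over $\cX$ and every $[0,1]$-valued loss, there is a $(1+\gamma)\eps$-DP mechanism whose expected loss is larger by at most $\beta$ on every dataset, and whose randomness complexity is
\[
2\log(1/\eps)+O\bigl(\log\log(|\cX|/\eps)\bigr).
\]
\end{theorem}

When $\cX=\{0,1\}^d$ and $\eps$ is constant, this gives $O(\log d)$ bits for every task, where \cite{GKKM26} gave it for linear queries. On smaller universes it improves their bound, exponentially so when $|\cX|$ is polynomial in the number of queries. For instance, applying the theorem to the $K$-norm and Laplace mechanisms, with the indicator of a large error as the loss, gives the following.

\begin{corollary}
Let $\eps\le 1$ be a constant. With $\eps$-DP and success probability $0.99$:
\begin{itemize}
\item any $d$ linear queries over a finite universe $\cX$, with sensitivity at most $1$ in a norm $\|\cdot\|_K$, can be answered with $\|\cdot\|_K$-error $O(d/\eps)$ and randomness complexity $O(\log\log|\cX|)$;
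\item a histogram with $d$ bins can be released with $\ell_\infty$-error $O((\log d)/\eps)$ and randomness complexity $O(\log\log d)$.
\end{itemize}
\end{corollary}

For linear queries we can go below $\log d$ on \emph{every} universe, at a price in the size of the dataset. The next result is for ordered datasets in which neighbors differ by replacing a record. This is the neighbor relation used in the lower bound of~\cite{CSV25}.

\begin{theorem}[Informal; See Theorem~\ref{thm:large}]\label{thm:intro-large}
Fix constants $\eps,c>0$ and let $d$ be large. With $\eps$-DP, $d$ linear queries on $n$ ordered records can be answered with expected $\ell_\infty$-error $n/100$ and randomness complexity
\begin{itemize}
\item $O(\log\log d)$, if $n\ge 2^{d^c}$;
\item at most $c\log d$, if $n\ge 2^{(\log d)^{C}}$, where $C$ depends on $c$ and $\eps$.
\end{itemize}
\end{theorem}

We complement these results with lower bounds in Section~\ref{sec:lower}. Both the term $\log\log|\cX|$ and the coefficient $2$ in Theorem~\ref{thm:intro-main} are necessary. For $d$ counting queries with expected error bounded independently of $n$, the lower bound $\log d-O(1)$ extends from $\eps\le 1/d$ to $\eps\le d^{-1/2}$. For $d^{-1/2}\le\eps\le 1$, the randomness complexity of that problem is $2\log(1/\eps)\pm O(\log\log d)$. We do not settle the case in which $\eps$ is constant, the universe is all of $\{0,1\}^d$, and the error must be polynomial in $d$.

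A different general result is due to Hopkins and Moran~\cite{HM25}, who relate the randomness needed for private statistical tasks to global stability. Their conversions use more samples than the algorithm they start from, whereas Theorem~\ref{thm:intro-main} compares the two mechanisms on the same dataset.

\subsection{Technical Overview}

Let $N=|\cX|$ and view a dataset as its histogram $x\in\Z^N$. Let $\mu_x$ be the output distribution of the given mechanism. In this overview $\eps,\beta,\gamma$ are constants.

\paragraph{Seeds.}
Attach to each output $y$ several uniform numbers $U\in[0,1]$, which together form the \emph{seed}. Give each of them the weight $\min\{1,\sigma\mu_x(y)/U\}^{1+\gamma}$ for a small $\sigma$, and sample in proportion to the weights. For a fixed $x$, all but a $2^{-s}$ fraction of the seeds give nearly the original privacy and loss, with entropy about $\log s$. This is a variant of the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li~\cite{LCOL24}, which was designed to save communication. As in Newman's theorem~\cite{New91}, one could fix a single seed by a union bound over datasets. But then $s$ must exceed the logarithm of the number of datasets. This costs $\log N$ bits even if each record occurs at most once.

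\paragraph{Lipschitz Seeds.}
Our main idea is to let the seed \emph{depend on the dataset}. This costs almost no privacy if the seed moves slowly as records are added, and it costs no randomness. We prove that two slowly moving seeds suffice for one of them to be good at every dataset, with $s$ only \emph{polylogarithmic} in $N$. Such a pair plays the role that a multi-scale secluded partition plays in~\cite{GKKM26}. It lives on the lattice of datasets and not on the space of answers, which is essential: a mechanism that sees only the answers to $d$ counting queries needs $\Omega(\log d)$ bits for all $\eps\le 1$ (Theorem~\ref{thm:lower}).

That a lattice can escape the topological obstructions of the continuum was seen earlier by Mirzakhani and Vondr\'ak~\cite{MV15}, who found Sperner labelings with at most four colors in each cell. Dranishnikov and Sapir~\cite{DS11} raised related questions about colorings of $\Z^N$.

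\paragraph{Proof Overview.}
We take polylogarithmically many partitions of $\Z^N$ into boxes, such that few of them separate two neighbors and many of them separate two distant points. Every box receives an independent random vector, and the first seed at $x$ is a scaled sum of the vectors of the boxes containing $x$. If many of these boxes avoid the points examined so far, then the seed at $x$ is nearly uniform given the past. Only quasi-polynomially many points lack this property. It follows that the datasets with a bad first seed form well-separated clusters of quasi-polynomial size. This is a shattering argument in the spirit of Beck~\cite{Bec91}. A union bound \emph{within each cluster} then supplies the second seed.

The result is a compression theorem, which turns a mechanism of entropy $H$ into one of entropy $O(\log H+\log\log N)$. We first reduce an arbitrary mechanism to entropy $O(N)$, and then compress twice.

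\paragraph{Large Universes.}
Given $d$ linear queries, let the successive copies of a record be counted by the $d$ queries in turn. An insertion then changes one counter only, so the counters form a histogram with $d$ bins. The error is about $d|\cX|$, which may be exponential in $d$. To do better, we let each record report a single coordinate, selected by a short key. We find a good key privately in $m$ rounds, by the method of conditional expectations. Each round involves only $d^{O(1/m)}$ linear queries, so we can afford an error exponential in their number.

\section{Preliminaries}

Logarithms and entropies are in base $2$, $\ln$ is the natural logarithm, and $\N=\{0,1,2,\dots\}$. From here on, constants hidden by $O(\cdot)$ are absolute.

\subsection{Differential Privacy (DP)}

Unless we say otherwise, $\cX$ is a finite set of size $N\ge2$ and a dataset is a vector $x\in\N^{\cX}\subseteq\Z^N$. Distances between lattice points are in $\ell_1$, and \emph{neighbors} are points at distance $1$.

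\begin{definition}[Differential Privacy~\cite{DMNS06}]
A mechanism $\cM$ assigns to each dataset $x$ a probability measure $\mu_x$ on an output space $\cY$. It is \emph{$\eps$-DP} if $\mu_x(S)\le e^\eps\mu_{x'}(S)$ for all neighbors $x,x'$ and all measurable $S$.
\end{definition}

Privacy is preserved by post-processing, and privacy parameters add under adaptive composition. A \emph{loss} is a function $L(x,y)\in[0,1]$ that is measurable in $y$. For a distribution $\nu$ we write $L(x,\nu)=\E_{y\sim\nu}L(x,y)$.

The \emph{output entropy} of $\cM$ is the supremum over $x$ of the entropy of $\mu_x$. Its \emph{randomness complexity} is the supremum over $x$ of the expected number of fair bits it reads. We place no limit on computation, as in the general results of~\cite{GKKM26}. By the next theorem it then suffices to study output entropy.

\begin{theorem}[Knuth and Yao~\cite{KY76}]\label{thm:KY}
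The least expected number of fair bits needed to sample a discrete distribution of entropy $H$ lies between $H$ and $H+2$.
\end{theorem}

The \emph{geometric mechanism}~\cite{GRS12} with parameter $\eps\le1$ adds to each coordinate of $x$ an independent integer $z$, drawn with probability proportional to $e^{-\eps|z|}$. It is $\eps$-DP, its output entropy is $O(N\log(2/\eps))$, and its $\ell_\infty$-error exceeds $t$ with probability at most $2Ne^{-\eps t}$.

\subsection{Probability}

\begin{lemma}\label{lem:entropy}
Let $\mu$ be a distribution of entropy at most $H$.
\emph{(i)} The points with $\mu(y)<2^{-t}$ have total mass at most $H/t$.
\emph{(ii)} $\sum_y\mu(y)^2\ge2^{-H}$.
\emph{(iii)} A distribution $\nu$ with $\nu\le K\mu$ pointwise has entropy at most $KH$.
\end{lemma}
\begin{proof}
Parts (i) and (ii) are the inequalities of Markov and Jensen for the variable $\log(1/\mu(y))$. For (iii), the entropy of $\nu$ is at most $\sum_y\nu(y)\log(1/\mu(y))\le KH$.
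\end{proof}

\begin{lemma}[Bernstein's Inequality]\label{lem:bernstein}
Let $K\ge1$, and let $S$ be a sum of finitely many independent variables $X_i$ with $|X_i|\le K$ and $\sum_i\E|X_i|\le KT$. For $0<\theta\le1$,
\[
\Pr[|S-\E S|>\theta T]\le2\exp\bigl(-\theta^2T/(4K^2)\bigr).
\]
\end{lemma}

\begin{lemma}[Local Lemma~\cite{EL75}]\label{lem:LLL}
Consider finitely many events of probability at most $p$, each determined by a subset of a family of independent variables. Suppose each event shares variables with at most $\Delta$ events, itself included. If $ep\Delta\le1$, then with positive probability none of them occurs.
\end{lemma}

\section{Lipschitz Seed Pairs}\label{sec:seeds}

This section is purely combinatorial. Let $\T=\R/\Z$, and let $|t|\in[0,1/2]$ denote the distance from $t\in\T$ to $0$. For a countable set $I$, a \emph{seed} is a point of $\T^I$. We give $\T^I$ the product topology and the uniform product measure. Lipschitz conditions on seeds refer to the distance $\|\omega-\omega'\|_\infty=\sup_{i\in I}|\omega_i-\omega'_i|$.

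\begin{definition}[Lipschitz Seed Pair]
Let $E_x\subseteq\T^I$ be a set of forbidden seeds for each $x\in\Z^N$. An \emph{$\eta$-Lipschitz seed pair} for $(E_x)$ consists of maps $\omega^0,\omega^1:\Z^N\to\T^I$ and a selector $\lambda:\Z^N\to[0,1]$, all three $\eta$-Lipschitz, such that
\[
\lambda(x)>0\ \Longrightarrow\ \omega^1(x)\notin E_x,
\qquad
\lambda(x)<1\ \Longrightarrow\ \omega^0(x)\notin E_x .
\]
\end{definition}

\begin{theorem}\label{thm:pair}
There is an absolute constant $C$ with the following property. Let $k\ge1$, $\kappa=\lceil\log4k\rceil$, $0<\eta\le1$ and
\[
s\ge C\,\kappa\,\eta^{-2}\log^3(N\kappa/\eta).
\]
Suppose each $E_x$ is open, has measure at most $2^{-s}$, and is determined by a set of at most $k$ coordinates, which may vary with $x$. Then $(E_x)$ has an $\eta$-Lipschitz seed pair.
\end{theorem}

No relation is assumed between the sets $E_x$ at different points.

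\subsection{Separating Partitions}

\begin{lemma}\label{lem:partitions}
Let $m,Q$ be positive integers with $2^m>NQ$, and let $B=mQ$. There are partitions $\cP_1,\dots,\cP_B$ of $\Z^N$ such that:
\begin{enumerate}
\item[(i)] every cell has $\ell_\infty$-diameter less than $Q$;
\item[(ii)] any two neighbors are separated by at most $2m$ of the partitions;
\item[(iii)] any two points at distance at least $Q$ are separated by more than $B/4$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose independent uniformly random functions $c_1,\dots,c_m:[N]\times\Z_Q\to\Z_Q$. The \emph{image} of a set $A\subseteq[N]\times\Z_Q$ is $\{(a,c_a(e)):a\in[m],\,e\in A\}$. Fix $A$ of size $Q$ and $S\subseteq[m]\times\Z_Q$ of size at most $B/4$, and put $S_a=\{t:(a,t)\in S\}$. By the AM--GM inequality, the image of $A$ lies in $S$ with probability
\[
\prod_{a=1}^m(|S_a|/Q)^Q\le(|S|/B)^{mQ}\le4^{-B}.
\]
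There are at most $2^B$ choices of $S$ and at most $(NQ)^Q<2^B$ choices of $A$. So we may fix the functions such that every set of size $Q$ has an image of size more than $B/4$.

We index the partitions by $(a,t)\in[m]\times\Z_Q$. To form the partition $(a,t)$, cut the $i$th axis between $j$ and $j+1$ whenever $j\equiv t\pmod Q$ or $c_a(i,j\bmod Q)=t$. The cells are the products of the resulting intervals. Cuts of the first kind give (i). For each $a$, a given step $(i,j)$ is cut for at most two values of $t$, which gives (ii).

For (iii), let $\|x-x'\|_1\ge Q$ and consider the steps $(i,j)$ with $\min(x_i,x'_i)\le j<\max(x_i,x'_i)$. They yield $\sum_i\min(|x_i-x_i'|,Q)\ge Q$ distinct pairs $(i,j\bmod Q)$. Every partition in the image of this set of pairs separates $x$ from $x'$.
\end{proof}

We also need the fact that a sum of many small terms is close to uniform on $\T$.

\begin{lemma}\label{lem:uniform}
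Let $0<h\le1$ and $\kappa\ge1$. The sum of $F\ge2\kappa/h^2$ independent uniform variables on $[0,h]$, taken modulo $1$, has density at most $1+4\cdot2^{-\kappa}$.
\end{lemma}
\begin{proof}
The $n$th Fourier coefficient has absolute value $|\sin(\pi nh)/(\pi nh)|^F$. We use the elementary bound $(\sin t/t)^2\le(1+t^2/3)^{-1}$, followed by Bernoulli's inequality, to bound it by
\[
(1+3n^2h^2)^{-\kappa/h^2}\le(1+3n^2)^{-\kappa}.
\]
The sum over $n\ne0$ is at most $2\cdot3^{-\kappa}\sum_{n\ge1}n^{-2}\le4\cdot2^{-\kappa}$.
\end{proof}

\subsection{Existence of Lipschitz Seed Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Set
\[
m=\lceil20\log(N\kappa/\eta)\rceil,\qquad Q=\lceil32\kappa m/\eta^2\rceil,\qquad B=mQ,\qquad h=\frac{\eta}{2m},\qquad r=\lceil1/\eta\rceil .
\]
Then $2^m>NQ$, $B/4\ge2\kappa/h^2$ and $5r\le Q$. Take the partitions of Lemma~\ref{lem:partitions}, and write $\cP_b(x)$ for the cell of $\cP_b$ that contains $x$. Also set
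\[
\ell=(10NQ)^2,\qquad \Gamma=\ell^B(2N+1)^{2Q}.
\]
Since $\log\ell=O(m)$, we have $\log\Gamma=O(m^2Q)=O(\kappa m^3/\eta^2)$. So for a large enough $C$,
\begin{equation}\label{eq:s}
2^s\ge6\Gamma .
\end{equation}
We will repeatedly use that a ball of integer radius $t$ in $\Z^N$ has at most $(2N+1)^t$ points.

\paragraph{The first seed.}
For each $i\in I$, $b\in[B]$ and cell $P\in\cP_b$, let $\xi_{i,b,P}$ be an independent uniform variable in $[0,1]$. Define
\[
\omega^1(x)_i=h\sum_{b=1}^B\xi_{i,b,\cP_b(x)}\pmod 1 .
\]
At two neighbors at most $2m$ terms differ, so $\omega^1$ is $\eta$-Lipschitz for every value of $\xi$. Call $x$ \emph{bad} if $\omega^1(x)\in E_x$.

\paragraph{Stale points.}
Given points $x_1,\dots,x_j$, call a cell \emph{new} if it contains none of them. Call $x$ \emph{stale} if $\cP_b(x)$ is new for fewer than $B/4$ indices $b$. Let $S(x_1,\dots,x_j)$ be the set of stale points. We claim that
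\begin{equation}\label{eq:stale}
|S(x_1,\dots,x_j)|\le(j+1)^B(2N+1)^Q .
\end{equation}
To see this, give each stale $x$ a pattern in $\{0,\dots,j\}^B$. Its $b$th entry is the least $i$ with $x_i\in\cP_b(x)$, or $0$ if there is none. Two stale points with the same pattern can be separated only by partitions where the pattern is $0$, and there are fewer than $B/4$ of those. By Lemma~\ref{lem:partitions}(iii), their distance is less than $Q$. So each pattern accounts for at most $(2N+1)^Q$ points.

\paragraph{Witnesses.}
A \emph{witness} is a sequence $x_1,\dots,x_\ell$ in which each $x_{j+1}$ lies outside $S(x_1,\dots,x_j)$ but within distance $Q$ of that set. This notion does not involve $\xi$. By \eqref{eq:stale}, at most $\Gamma^\ell$ witnesses start at any given point.

Fix a witness and an index $j$. At least $B/4$ of the cells $\cP_b(x_j)$ contain no earlier point. Condition on all variables except those attached to these cells. This determines which of $x_1,\dots,x_{j-1}$ are bad. The coordinates of $\omega^1(x_j)$ remain independent, and by Lemma~\ref{lem:uniform} each has density at most $1+1/k$. Since $E_{x_j}$ is determined by at most $k$ coordinates, $x_j$ is bad with conditional probability at most $e\cdot2^{-s}$.

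Let $A_x$ be the event that some witness starting at $x$ consists of bad points only. By \eqref{eq:s},
\[
\Pr[A_x]\le\Gamma^\ell(e\cdot2^{-s})^\ell\le2^{-\ell}.
\]

\paragraph{Avoiding all witnesses.}
A stale point shares a cell with one of $x_1,\dots,x_j$. By Lemma~\ref{lem:partitions}(i), each point of a witness after the first is therefore within $\ell_\infty$-distance $2Q$ of an earlier point. Thus $A_x$ depends only on cells that lie within $\ell_\infty$-distance $2Q\ell$ of $x$. The number of events $A_{x'}$ with which it shares variables is at most
\[
(8Q\ell+1)^N\le(10NQ)^{3N}\le2^{\ell-2}.
\]
By Lemma~\ref{lem:LLL}, any finitely many of the events $A_x$ can be avoided together. Each $A_x$ is an open subset of the compact space of all $\xi$, so some $\xi$ avoids them all. Fix such a $\xi$.

\paragraph{Clusters are small.}
Join two bad points if their distance is at most $5r$, and call the connected components \emph{clusters}. We claim that every cluster $K$ has at most $\ell^B(2N+1)^Q$ points.

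Suppose not, and pick any $x_1\in K$. Given $x_1,\dots,x_j\in K$ with $j<\ell$, the set $S(x_1,\dots,x_j)$ contains $x_1$, and by \eqref{eq:stale} it does not contain all of $K$. Follow a path in $K$ from $x_1$ to a point that is not stale. Let $x_{j+1}$ be the first point of the path that is not stale. It is within distance $5r\le Q$ of a stale point. Continuing in this way produces a witness of bad points, contrary to the choice of $\xi$.

\paragraph{The second seed.}
At most $\Gamma$ points lie within distance $r$ of a cluster $K$. By \eqref{eq:s} and a union bound, some seed lies outside $E_x$ for all these points $x$. Represent it by a vector $\omega_K\in[0,1)^I$. Let $\psi$ equal $1$ on $[0,r]$ and decrease linearly to $0$ on $[r,2r]$. Define
\[
\omega^0(x)=\psi(\dist(x,K))\,\omega_K\pmod1
\]
if $x$ is within distance $2r$ of a cluster $K$, and $\omega^0(x)=0$ otherwise. Distinct clusters are more than $5r$ apart, so their $2r$-neighborhoods are disjoint and non-adjacent. Hence $\omega^0$ is well defined and $(1/r)$-Lipschitz.

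Finally, let $\lambda(x)=\min\{1,\dist(x,\text{bad points})/r\}$, with $\lambda\equiv1$ if there is no bad point. If $\lambda(x)>0$, then $x$ is not bad. If $\lambda(x)<1$, then $x$ is within distance $r$ of a cluster $K$, and $\omega^0(x)=\omega_K\notin E_x$.
\end{proof}

\section{Low Randomness Simulation of any Pure DP Mechanism}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\eps,\beta,\gamma\in(0,1]$. Let $\cM=(\mu_x)$ be an $\eps$-DP mechanism on $\N^\cX$ with an arbitrary output space, and let $L$ be a loss. There is a mechanism $(\nu_x)$ that \emph{(i)} is $(1+\gamma)\eps$-DP, \emph{(ii)} satisfies $L(x,\nu_x)\le L(x,\mu_x)+\beta$ for every $x$, and \emph{(iii)} has randomness complexity at most
\[
2\log\frac1\eps+O\left(\log\log\frac{4|\cX|}{\eps}+\log\frac1\beta+\frac1\gamma\right).
\]
\end{theorem}

The main step is the following theorem. Throughout the section, $\gamma_0$ is a sufficiently small absolute constant.

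\begin{theorem}[Entropy Compression]\label{thm:compress}
Let $0<\eps\le2$, $0<\theta\le\gamma\le\gamma_0$ and $H\ge1$. Let $(\mu_x)$ be an $\eps$-DP mechanism on $\N^\cX$ with output entropy at most $H$, and let $L$ be a loss. There is a mechanism $(\nu_x)$ such that:
\begin{enumerate}
\item[(i)] it is $(1+O(\gamma))\eps$-DP;
\item[(ii)] $L(x,\nu_x)\le L(x,\mu_x)+O(\theta)$ and $\nu_x\le2^{O(H/\theta^2)}\mu_x$ for every $x$;
\item[(iii)] its output entropy is at most $2\log(1/\eps)+O\bigl(\log(H/\theta)+\log\log(4N/\eps)+1/\gamma\bigr)$.
\end{enumerate}
\end{theorem}

\subsection{Seeded Mechanisms}

Assume the hypotheses of Theorem~\ref{thm:compress}. By pure DP, all the $\mu_x$ have the same countable support, which we take to be $\cY$. Put
\[
D=3\lceil H/\theta^2\rceil .
\]

\begin{lemma}\label{lem:seeded}
For every $s\ge\log(2N)$ there are a countable set $I$ and distributions $\mu^\omega_x$ on $\cY$, indexed by $\omega\in\T^I$ and $x\in\N^\cX$, with the following properties.
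\begin{enumerate}
\item[(a)] For all $x,y$, the map $\omega\mapsto\ln\mu_x^\omega(y)$ is $16D$-Lipschitz, and $\mu_x^\omega(y)\le2^{2D}\mu_x(y)$ for all $\omega$.
\item[(b)] For each $x$ there is an open set $E_x$ of measure at most $2^{-s}$, determined by at most $s\cdot2^{O(D/\gamma)}$ coordinates, such that for every $\omega\notin E_x$:
\begin{enumerate}
\item[(b1)] $\mu^\omega_x\le e^{(1+O(\gamma))\eps}\mu^\omega_{x'}$ for every neighbor $x'$ of $x$;
\item[(b2)] $L(x,\mu_x^\omega)\le L(x,\mu_x)+O(\theta)$;
\item[(b3)] $\mu_x^\omega$ has entropy at most $\log s+O(\log(1/\theta)+1/\gamma)$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma=\theta^{1/\gamma}$ and $c=1+1/\gamma$. Since $\gamma\ge\theta$, we have $\sigma\ge2^{-1/\theta^2}\ge2^{-D/3}$. Let $J$ be the least integer for which $T:=cJ\sigma$ is at least $C_0s/\theta^2$, where $C_0$ is a large constant. Then $T=\Theta(s/\theta^2)$.

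Let $I=[J]\times\cY\times[D]$, so that a seed consists of blocks $\omega_{j,y}\in\T^D$. Define
\[
U_{j,y}=\max\{1/2,\;2\|\omega_{j,y}\|_\infty\}^D,\qquad
V_{j,y}(x)=\min\left\{1,\frac{\sigma\mu_x(y)}{U_{j,y}}\right\},\qquad
W_{j,y}(x)=V_{j,y}(x)^{1+\gamma},
\]
and
\[
Z(x)=\sum_{j,y}W_{j,y}(x),\qquad \mu^\omega_x(y)=\frac1{Z(x)}\sum_jW_{j,y}(x).
\]
For a uniform seed, the $U_{j,y}$ are independent, and each is distributed as $\max\{2^{-D},u\}$ for a uniform $u\in[0,1]$. Fix $x$, write $a_y=\sigma\mu_x(y)$, and omit the argument $x$ where possible.

\paragraph{Bounds for all seeds.}
The function $\ln U_{j,y}$ is $4D$-Lipschitz in $\omega$. Hence $\ln W_{j,y}$ is $8D$-Lipschitz, and $\ln\mu_x^\omega(y)$ is $16D$-Lipschitz. Also $a_y^2\le W_{j,y}\le2^Da_y$. By Lemma~\ref{lem:entropy}(ii), $Z\ge J\sigma^22^{-H}\ge J2^{-D}$. Therefore $\mu^\omega_x(y)\le2^{2D}\mu_x(y)$, which proves (a).

For a neighbor $x'$, the ratio $W_{j,y}(x')/W_{j,y}(x)$ lies between $e^{-(1+\gamma)\eps}$ and $e^{(1+\gamma)\eps}$. As $\eps\le2$, this gives
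\begin{equation}\label{eq:diff}
|W_{j,y}(x')-W_{j,y}(x)|\le27\eps\,W_{j,y}(x).
\end{equation}

\paragraph{Expectations.}
Besides $Z$, we follow the sums
\[
Z_L=\sum_{j,y}W_{j,y}L(x,y),\qquad Z_+=\sum_{j,y}V_{j,y}^{1+\gamma/2},\qquad
\Delta_{x'}=\frac1\eps\sum_{j,y}\bigl(W_{j,y}(x')-W_{j,y}(x)\bigr),
\]
the last one for each neighbor $x'$. For $p>0$ and $0<a\le1$, direct integration gives
\begin{equation}\label{eq:moment}
\E\min\{1,a/U_{j,y}\}^{1+p}\le(1+1/p)\,a-a^{1+p}/p,
\end{equation}
with equality if $a\ge2^{-D}$. In particular $\E W_{j,y}\le ca_y$, and
\[
\E Z\le T,\qquad \E Z_L\le T\cdot L(x,\mu_x),\qquad \E Z_+\le2T .
\]

Call $y$ \emph{heavy} if $\mu_x(y)\ge2^{-D/3}$, and \emph{light} otherwise. By Lemma~\ref{lem:entropy}(i), the light outputs have $\mu_x$-mass at most $\theta$. Fix a neighbor $x'$ and write $a'_y=\sigma\mu_{x'}(y)$, so that $|a'_y-a_y|\le4\eps a_y$. If $y$ is heavy, both $a_y$ and $a'_y$ lie in $[2^{-D},\sigma]$. The two expected weights are then $g(a_y)$ and $g(a'_y)$, where $g(a)=ca-a^{1+\gamma}/\gamma$. On $[0,\sigma]$ we have
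\[
g'(a)=c(1-a^\gamma)\in[(1-\theta)c,\;c].
\]
This first shows that $\E Z\ge(1-\theta)^2T$.

It also shows that the heavy outputs contribute $(cJ/\eps)\sum_{y\text{ heavy}}(a'_y-a_y)$ to $\E\Delta_{x'}$, up to an error of at most $4\theta T$. Since $\sum_y(a'_y-a_y)=0$,
\[
\Bigl|\sum_{y\text{ heavy}}(a'_y-a_y)\Bigr|=\Bigl|\sum_{y\text{ light}}(a'_y-a_y)\Bigr|\le4\eps\sigma\theta .
\]
By \eqref{eq:diff}, the light outputs contribute at most $27\theta T$ in absolute value. Altogether $|\E\Delta_{x'}|\le35\theta T$.

\paragraph{The forbidden seeds.}
Let $\cY_x=\{y:\mu_x(y)\ge2^{-6D/\gamma}\}$. For $y\notin\cY_x$ and every seed,
\[
W_{j,y}\le V_{j,y}^{1+\gamma/2}\le(2^Da_y)^{1+\gamma/2}\le2^{2D}\cdot2^{-3D}a_y\le\theta a_y .
\]
So restricting any of the sums $Z,Z_L,Z_+,\Delta_{x'}$ to $y\in\cY_x$ changes it by at most $27\theta T$.

Let $E_x$ be the set of seeds for which one of the restricted sums differs from its expectation by more than $\theta T$. This set is open, and it is determined by $JD|\cY_x|\le s\cdot2^{O(D/\gamma)}$ coordinates. There are at most $2N+3$ sums, and Lemma~\ref{lem:bernstein} applies to each with $K=27$. Since $s\ge\log(2N)$, the measure of $E_x$ is at most $2^{-s}$ when $C_0$ is large. For $\omega\notin E_x$, the full sums satisfy
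\[
Z=(1\pm O(\theta))T,\qquad Z_L\le T\bigl(L(x,\mu_x)+O(\theta)\bigr),\qquad Z_+=O(T),\qquad|\Delta_{x'}|=O(\theta T).
\]

\paragraph{Bounds for the remaining seeds.}
Let $\omega\notin E_x$. Since $Z(x')=Z(x)+\eps\Delta_{x'}$,
\[
\frac{\mu_x^\omega(y)}{\mu_{x'}^\omega(y)}\le e^{(1+\gamma)\eps}\,\frac{Z(x')}{Z(x)}\le e^{(1+\gamma)\eps}\bigl(1+O(\theta\eps)\bigr),
\]
which gives (b1). The expected loss is $Z_L/Z$, which gives (b2). For (b3), the entropy of $y$ is at most that of the pair $(j,y)$ drawn with probability $W_{j,y}/Z$. For $v\in(0,1]$ we have $v^{1+\gamma}\log(1/v^{1+\gamma})\le O(1/\gamma)\,v^{1+\gamma/2}$. So the entropy of the pair is
\[
\log Z+\frac1Z\sum_{j,y}W_{j,y}\log\frac1{W_{j,y}}\le\log Z+O(1/\gamma)\frac{Z_+}{Z}\le\log T+O(1/\gamma).\qedhere
\]
\end{proof}

\subsection{The Compressed Mechanism}

We now feed a Lipschitz seed pair into Lemma~\ref{lem:seeded}. Set
\[
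\tau=\frac1D,\qquad R=\ln\frac{2^{2D}}{\theta\eps\tau},\qquad \eta=\frac{\theta\eps}{16D+2R},\qquad \Lambda=D\log\frac{4N}\eps,\qquad s=\lceil\eps^{-2}\Lambda^{C_1}\rceil,
\]
where $C_1$ is a large constant. Let $E_x$ be the sets given by Lemma~\ref{lem:seeded}, and put $E_x=\emptyset$ for $x\in\Z^N\setminus\N^N$.

We check the hypothesis of Theorem~\ref{thm:pair}. Since $1/\gamma\le1/\theta\le D\le\Lambda$, we have
\[
R=O(\Lambda),\qquad1/\eta=O(\Lambda^2/\eps),\qquad\kappa=O(D/\gamma+\log s)=O(C_1\Lambda^2),\qquad\log(N\kappa/\eta)=O(C_1\Lambda).
\]
The lower bound required of $s$ is thus $O(C_1^4\Lambda^9/\eps^2)$, and it is met once $C_1$ is large enough. Fix an $\eta$-Lipschitz seed pair $(\omega^0,\omega^1,\lambda)$. It is part of the description of the mechanism and uses no random bits.

\begin{algorithm}[h]
\caption{Compressed Mechanism}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Dataset $x\in\N^\cX$
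\State \textbf{Parameters:} Seeded distributions $\mu_x^\omega$, seed pair $(\omega^0,\omega^1,\lambda)$, numbers $\tau$ and $R$
\State $p_1(x)\gets1/\bigl(1+e^{R(1-2\lambda(x))}\bigr)$ and $p_0(x)\gets1-p_1(x)$
\State $\nu_x\gets\tau\mu_x+(1-\tau)\bigl(p_0(x)\,\mu_x^{\omega^0(x)}+p_1(x)\,\mu_x^{\omega^1(x)}\bigr)$
\State \Return a sample from $\nu_x$ \Comment{Use Theorem~\ref{thm:KY}}
\end{algorithmic}
\end{algorithm}

Call $b\in\{0,1\}$ \emph{good at $x$} if $\omega^b(x)\notin E_x$. At least one index is good at each $x$. If $b$ is not good at $x$, then $\lambda(x)=1-b$. By Lemma~\ref{lem:seeded}(a) and the choice of $R$, such an index satisfies
\begin{equation}\label{eq:bad}
p_b(x)\le e^{-R}\qquad\text{and}\qquad p_b(x)\,\mu_x^{\omega^b(x)}\le\theta\eps\tau\,\mu_x .
\end{equation}
The next three lemmas prove Theorem~\ref{thm:compress}.

\subsection{Privacy}

\begin{lemma}
Algorithm~\ref{alg:main} is $(1+O(\gamma))\eps$-DP.
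\end{lemma}
\begin{proof}
Let $x,x'$ be neighbors, and suppose $b$ is good at $x$. The function $\ln p_b$ is $2R\eta$-Lipschitz. We change the dataset using (b1), and then change the seed using (a):
\[
p_b(x)\,\mu_x^{\omega^b(x)}
\le e^{2R\eta+(1+O(\gamma))\eps}\,p_b(x')\,\mu_{x'}^{\omega^b(x)}
\le e^{(2R+16D)\eta+(1+O(\gamma))\eps}\,p_b(x')\,\mu_{x'}^{\omega^b(x')}.
\]
Here $(2R+16D)\eta=\theta\eps\le\gamma\eps$. By \eqref{eq:bad}, the remaining terms of $\nu_x$ sum to at most
\[
(1+\theta\eps)\tau\mu_x\le e^{(1+\theta)\eps}\tau\mu_{x'}.
\]
Adding these inequalities gives $\nu_x\le e^{(1+O(\gamma))\eps}\nu_{x'}$.
\end{proof}

\subsection{Utility}

\begin{lemma}
For every $x$, $L(x,\nu_x)\le L(x,\mu_x)+O(\theta)$ and $\nu_x\le2^{2D}\mu_x$.
\end{lemma}
\begin{proof}
The distribution $\nu_x$ is a mixture of $\mu_x$, of distributions that satisfy (b2), and of at most one further distribution, whose weight is at most $e^{-R}\le\theta$. This gives the first bound. The second holds for every component of the mixture, by (a).
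\end{proof}

\subsection{Randomness Complexity}

\begin{lemma}
The entropy of $\nu_x$ is at most $2\log(1/\eps)+O(\log(H/\theta)+\log\log(4N/\eps)+1/\gamma)$.
\end{lemma}
\begin{proof}
The entropy of a mixture of three distributions is at most $\log3$ plus the weighted average of their entropies. The component $\mu_x$ contributes at most $\tau H\le1$. By Lemma~\ref{lem:entropy}(iii), an index that is not good contributes at most $e^{-R}2^{2D}H=\theta\eps\tau H\le1$. By (b3), the good indices together contribute at most $\log s+O(\log(1/\theta)+1/\gamma)$. Finally, $\log s=2\log(1/\eps)+O(\log\Lambda)$, and $\log\Lambda=O(\log(H/\theta)+\log\log(4N/\eps))$.
\end{proof}

\subsection{Arbitrary Mechanisms}

An arbitrary mechanism may have infinite entropy, so one more step is needed before we can compress it. The idea is to locate the dataset privately in a finite box, on which a single seed suffices.

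\begin{lemma}\label{lem:start}
Let $0<\eps\le1$ and $0<\theta\le\gamma\le\gamma_0$. For every $\eps$-DP mechanism $\cM$ on $\N^\cX$ and every loss, there is a $(1+O(\gamma))\eps$-DP mechanism of output entropy $O(N/(\theta\eps))$ whose expected loss is larger by at most $O(\theta)$ on every dataset.
\end{lemma}
\begin{proof}
Let $\rho=\lceil\ln(2N/\theta)/(\theta\eps)\rceil$. For $z\in\N^\cX$, let $K_z=\{x\in\N^\cX:\|x-z\|_\infty\le\rho\}$, and let $\pi_z$ be the coordinatewise projection onto this box. It maps neighbors to equal or neighboring points.

Divide the outputs into finitely many measurable classes according to the vector $(\lfloor L(x,y)/\theta\rfloor)_{x\in K_z}$. Let $\cM_z$ run $\cM$ and replace its output by a fixed representative of its class. Then $\cM_z$ is $\eps$-DP and has finite range, and on $K_z$ its expected loss exceeds that of $\cM$ by at most $\theta$. Apply Lemma~\ref{lem:seeded} to $\cM_z$ with $s=N\log(2\rho+1)+1$. Since $|K_z|2^{-s}<1$, some seed $\omega_z$ lies outside $E_x$ for all $x\in K_z$.

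The new mechanism has two stages. First it runs the geometric mechanism with parameter $\theta\eps$ and replaces negative entries by $0$, obtaining $z$. Then it runs the seeded version of $\cM_z$, with seed $\omega_z$, on the dataset $\pi_z(x)$, and returns the result.

Privacy follows from (b1) and composition. With probability at least $1-\theta$ we have $\pi_z(x)=x$, so (b2) gives the bound on the loss. The bound (b3) does not depend on the entropy of $\cM_z$. By the chain rule, the output entropy is therefore at most
\[
O\bigl(N\log(2/(\theta\eps))\bigr)+\log s+O(\log(1/\theta)+1/\gamma)=O(N/(\theta\eps)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma'=c_0\gamma$ and $\theta=c_0\min\{\beta,\gamma\}$ for a small absolute constant $c_0$. Apply Lemma~\ref{lem:start} once and then Theorem~\ref{thm:compress} twice, each time with the parameters $\theta$ and $\gamma'$. If $c_0$ is small enough, the privacy parameter stays in $[\eps,(1+\gamma)\eps]\subseteq(0,2]$, and the expected loss grows by at most $\beta$ in total. The successive bounds on the output entropy are
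\begin{align*}
H_0&=O(N/(\theta\eps)),\\
H_1&=O\bigl(\log(N/(\theta\eps))+1/\gamma\bigr),\\
H_2&=2\log(1/\eps)+O\bigl(\log(H_1/\theta)+\log\log(4N/\eps)+1/\gamma\bigr).
\end{align*}
Here $\log(H_1/\theta)=O(\log\log(4N/\eps)+\log(1/\theta))$ and $\log(1/\theta)=O(\log(1/\beta)+1/\gamma)$. Theorem~\ref{thm:KY} completes the proof.
\end{proof}

\section{Linear Queries over Large Universes}\label{sec:large}

A family of $d$ \emph{linear queries} is given by a map $\phi$ from records to $[0,1]^d$, and its answer is the sum of $\phi$ over the dataset. We may replace each record by its image, so the most general universe is $[0,1]^d$ itself. In the following theorem, datasets are ordered $n$-tuples, and neighbors differ in one position.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $m\ge1$ be integers, let $\alpha,\eps\in(0,1/2]$, and let
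\[
n\ge\left(\frac d{\alpha\eps}\right)^{C}\left(\frac m\alpha\right)^{C(d/\alpha)^{10/m}}.
\]
There is a mechanism for summing $n$ vectors in $[0,1]^d$ that \emph{(i)} is $\eps$-DP under replacement of a record, \emph{(ii)} has expected $\ell_\infty$-error at most $\alpha n$, and \emph{(iii)} has randomness complexity
\[
O\left(m\log\frac{m\log(d/\alpha)}{\eps}\right).
\]
\end{theorem}

The first part of Theorem~\ref{thm:intro-large} follows by taking $m$ to be a constant larger than $10/c$. The second follows by taking $m$ to be a small constant times $\log d/\log\log d$.

\subsection{From Linear Queries to a Histogram}

We begin with a bound on the randomness that does not involve the universe at all. It is stated for multisets, with neighbors as in Section~\ref{sec:main}.

\begin{lemma}\label{lem:serial}
Let $d\ge2$ and $0<\eps\le1$. Any $d$ linear queries over a finite universe $\cX$ can be answered by an $\eps$-DP mechanism on $\N^\cX$ with expected $\ell_\infty$-error $O(d|\cX|+d^2\log(2/\eps)/\eps)$ and output entropy $2\log(1/\eps)+O(\log\log(4d/\eps))$.
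\end{lemma}
\begin{proof}
Define $F:\N^\cX\to\N^d$ by
\[
F_j(x)=\left\lfloor\sum_{u\in\cX}\phi_j(u)\left\lfloor\frac{x_u+j-1}d\right\rfloor\right\rfloor,\qquad j\in[d].
\]
Increasing $x_u$ by one changes the inner floor for exactly one $j$. So $F$ maps neighbors to equal or neighboring points of $\N^d$. Moreover, $dF_j(x)$ is within $d(|\cX|+1)$ of the $j$th answer. It remains to release $F(x)$, which is a dataset over a universe of size $d$.

Start from the geometric mechanism on $\N^d$ with parameter $\eps/2$. Apply Theorem~\ref{thm:compress} twice, with the zero loss and with $\theta=\gamma$ a small absolute constant. The result is $\eps$-DP. The successive entropy bounds are $O(d\log(2/\eps))$, then $O(\log(d/\eps))$, and then the one claimed.

By Theorem~\ref{thm:compress}(ii), no probability has grown by more than a factor $2^{O(d\log(2/\eps))}$. So the $\ell_\infty$-error in $F(x)$ exceeds $t$ with probability at most $2^{O(d\log(2/\eps))}e^{-\eps t/2}$, and its expectation is $O(d\log(2/\eps)/\eps)$. We return $d$ times the released vector.
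\end{proof}

\subsection{Sampling Coordinates with a Short Key}

We pad the records with zeros so that $d$ is a power of two. Let $P$ be the least power of two with $P\ge16d/\alpha^2$. A \emph{group} consists of $dP$ records $z_{t,i}\in[0,1]^d$, indexed by $t\in\F_P$ and $i\in\Z_d$.

Let $A=2^{\lceil2\log P/m\rceil}$. A \emph{key} is a string $w\in[A]^m$. Written in binary, its first $2\log P$ bits specify a pair $u,v\in\F_P$. Let $a_t\in\Z_d$ be the integer given by the first $\log d$ bits of $ut+v$. For a uniform key, the shifts $a_t$ are uniform and pairwise independent.

Under the key $w$, the record $z_{t,i}$ \emph{reports} its coordinate $i+a_t\bmod d$. The group's estimate of the mean of coordinate $j$ is the average of the $P$ values reported for it, namely
\[
\frac1P\sum_{t\in\F_P}z_{t,j-a_t}(j).
\]
The \emph{cost} of $w$ for the group is the $\ell_\infty$-distance between the vector of estimates and the true mean of the group. It lies in $[0,1]$.

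\begin{lemma}\label{lem:key}
For every group, the average cost over all keys is at most $\alpha/8$.
\end{lemma}
\begin{proof}
Each estimate is unbiased, and by pairwise independence its variance is at most $1/(4P)$. So the expected $\ell_2$-distance from the mean is at most $\sqrt{d/(4P)}\le\alpha/8$.
\end{proof}

\subsection{The Mechanism}

We fix the key a few bits at a time, as in the derandomization of parallel and distributed algorithms~\cite{Lub93,CPS17}. The cost is additive over groups, so each step is a small family of linear queries in which a whole group acts as one record.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Split the records by position into $G=\lfloor n/(dP)\rfloor$ groups, and ignore the fewer than $dP$ records left over. For a prefix $w$ of a key, let $\Phi_g(w)$ be the cost for group $g$, averaged over all completions of $w$. Let $\Phi(w)$ be the average of $\Phi_g(w)$ over the groups. Put $q=\lceil16m/\alpha\rceil$ and $\eps'=\eps/(2m+2)$. Every use of Lemma~\ref{lem:serial} below is with the parameter $\eps'$.

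\begin{enumerate}
\item Start with the empty prefix $w$ and repeat the following $m$ times. Each group $g$ forms the message $(\Phi_g(wa))_{a\in[A]}$, with entries rounded down to multiples of $1/q$. The messages come from a universe of size $(q+1)^A$. Release their sum using Lemma~\ref{lem:serial}, and extend $w$ by the first symbol $a$ with the smallest released value.
\item Under the completed key, each grouped record forms the message $y\cdot e_j$. Here $j$ is the coordinate it reports, and $y$ is the reported value rounded down to a multiple of $1/q$. These messages come from a universe of size at most $d(q+1)$. Release their sum using Lemma~\ref{lem:serial}, and return $d$ times the result.
\end{enumerate}

\paragraph{Privacy.}
Given the earlier releases, replacing one record replaces at most one message. So each of the $m+1$ releases is $2\eps'$-DP, and the mechanism is $\eps$-DP.

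\paragraph{Utility.}
In terms of the unpadded $d$, we have $P\le64d/\alpha^2\le(d/\alpha)^5$, and so $A\le2(d/\alpha)^{10/m}$. In a round of Step 1, the expected error of the released sum is $O(A(q+1)^A+A^2(m/\eps)^2)$. The assumption on $n$ makes this at most $G/q$.

After division by $G$, and including the rounding, we therefore know the vector $(\Phi(wa))_a$ with expected $\ell_\infty$-error at most $2/q$. Its smallest entry is at most $\Phi(w)$. So each round raises the expectation of $\Phi$ by at most $4/q$. By Lemma~\ref{lem:key}, the completed key satisfies
\[
\E\,\Phi(w)\le\alpha/8+4m/q\le3\alpha/8 .
\]

The final error has four sources. Sampling contributes at most $n\Phi(w)$, and rounding contributes at most $n/q\le\alpha n/16$. The ignored records contribute less than $dP$, and the last release contributes $O(d^3q+d^3(m/\eps)^2)$ in expectation. By the assumption on $n$, the last two total at most $\alpha n/2$. So the expected error is at most $\alpha n$.

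\paragraph{Randomness Complexity.}
Each release answers at most $\max\{A,d\}=(d/\alpha)^{O(1)}$ queries. Given the earlier releases, its entropy is $O(\log(m/\eps)+\log\log(d/\alpha))$. The chain rule and Theorem~\ref{thm:KY} give the stated bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Dependence on the Universe}

\begin{theorem}
For every finite $\cX$, there are a loss and a $0$-DP mechanism with expected loss at most $1/2$ on all datasets, such that every $2$-DP mechanism with expected loss at most $3/4$ on all datasets has output entropy $\Omega(\log\log|\cX|)$.
\end{theorem}
\begin{proof}
The outputs are functions $y:\cX\to\{0,1\}$. The loss is $1$ if the dataset consists of two distinct records $u,v$ and $y(u)=y(v)$, and it is $0$ otherwise. A uniformly random $y$ has expected loss at most $1/2$.

Take a $2$-DP mechanism with expected loss at most $3/4$. Let $\mu$ be its output distribution on the empty dataset, and let $H>0$ be an upper bound on the entropy of $\mu$. By privacy, $y\sim\mu$ separates any given pair with probability at least $p=e^{-4}/4$. By Lemma~\ref{lem:entropy}(i), the outputs of probability less than $2^{-2H/p}$ have mass at most $p/2$. So the other outputs, of which there are at most $2^{2H/p}$, together separate every pair. This requires $2^{2H/p}\ge\log|\cX|$.
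\end{proof}

\subsection{Dependence on the Privacy Parameter}

By \emph{$d$ counting queries} we mean the sum of records in $\{0,1\}^d$. The lower bound of~\cite{CSV25} rests on a topological fact about rounding. We combine such a fact with the bound of order $\eps^2k$ on the information that a private mechanism reveals about $k$ independent inputs, whose proof follows~\cite{DFH15}.

\begin{theorem}[Lebesgue's Covering Theorem; see \cite{HW41}]\label{thm:lebesgue}
If finitely many relatively open sets cover a $k$-dimensional cube and none meets two opposite facets, then some point lies in at least $k+1$ of them.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$ and $\alpha\ge 0$. Suppose an $\eps$-DP mechanism answers $d$ counting queries with $\ell_\infty$-error at most $\alpha$ with probability at least $1-\beta$ on every dataset.
\begin{enumerate}
\item[(i)] Its output entropy is at least $(1-\beta)\log(k+1)-1$, where $k=\min\{d,\lfloor\eps^{-2}\rfloor\}$. This holds for multisets, even over the universe $\{e_1,\dots,e_d\}$. It also holds for ordered datasets of any fixed size $n>2\alpha+4$ under replacement.
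\item[(ii)] If the mechanism acts on multisets over $\{0,1\}^d$ and its output distribution depends only on the true answers, then its output entropy is at least $(1-\beta)\log(d+1)-3$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the output entropy is finite. In case (ii), put $k=d$. For multisets, choose any integer $n>2\alpha+4$.

To each $z\in\{0,\dots,n\}^k$ we assign a dataset whose first $k$ answers are $z$. For multisets, it has $z_i$ copies of $e_i$. For ordered datasets, bit $i\le k$ of record $t$ is $1$ exactly when $t\le z_i$, and all other bits are $0$. In both cases, changing one $z_i$ by one gives a neighbor. Let $\mu_z$ be the output distribution, and let $\bar y$ denote the first $k$ coordinates of an output $y$.

For $p\in[0,n]^k$, let $Z$ be obtained by rounding each coordinate of $p$ up or down, independently and without bias. Let $Y\sim\mu_Z$, and let $\nu_p$ be the law of $Y$. Each $\nu_p(y)$ is continuous in $p$, so the sets
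\[
O_y=\{p:\ \nu_p(y)>1/(k+1)\ \text{ and }\ \|\bar y-p\|_\infty<\alpha+2\}
\]
are relatively open. None meets two opposite facets, and no point lies in more than $k$ of them. By compactness and Theorem~\ref{thm:lebesgue}, some $p$ lies in none. Fix this $p$. With probability at least $1-\beta$ we have $\|\bar Y-p\|_\infty\le\alpha+1$, and in that event $\nu_p(Y)\le1/(k+1)$. Hence
\[
H(Y)\ge(1-\beta)\log(k+1).
\]
The output entropy is at least $H(Y\mid Z)=H(Y)-I(Y;Z)$, so it remains to bound the mutual information.

For (i), fix $y$ in the common support. Let $f(z)=\ln\mu_z(y)$ and $\psi(t)=\ln\E\,e^{t(f(Z)-\E f(Z))}$. The coordinates of $Z$ are independent, and each changes $f$ by at most $\eps$. The bounded differences inequality~\cite{McD89} therefore gives $\psi(t)\le t^2k\eps^2/8$. The relative entropy of the law of $Z$ given $Y=y$, with respect to the law of $Z$, equals $\psi'(1)-\psi(1)$ nats. As $\psi$ is convex and nonnegative, this is at most $\psi(2)\le k\eps^2/2\le1/2$. Averaging over $y$ shows that $I(Y;Z)$ is less than one bit.

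For (ii), each value of $Z$ equals $\lfloor p\rfloor+v$ for some $v\in\{0,1\}^d$, and $v$ is a single record. So $\mu_z\le e^{2\eps}\mu_{z'}$ for any two values $z,z'$ of $Z$. Thus $I(Y;Z)$ is at most $2\eps$ nats, which is less than three bits.
\end{proof}

Applied to histograms with at least $\eps^{-2}$ bins and a small $\beta$, part (i) shows that the coefficient $2$ in Theorem~\ref{thm:main} cannot be lowered. It also gives the following.

\begin{corollary}
Let $d\ge4$ and $0<\eps\le1$. Consider $\eps$-DP mechanisms for $d$ counting queries on multisets whose expected $\ell_\infty$-error is bounded over all datasets. Each has randomness complexity at least $\log\min\{d,\eps^{-2}\}-2$. If $\eps\ge d^{-1/2}$, one of them has randomness complexity at most $2\log(1/\eps)+O(\log\log d)$.
\end{corollary}
\begin{proof}
By Markov's inequality, Theorem~\ref{thm:lower}(i) applies with $\beta=1/(k+1)$ and some finite $\alpha$. The upper bound is Lemma~\ref{lem:serial}.
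\end{proof}

\section{Conclusion and Open Questions}

Up to small constant losses in privacy and utility, pure DP with $\eps\le1$ over a finite universe $\cX$ needs only $O(\log\log|\cX|+\log(1/\eps))$ random bits, whatever the bounded loss and however many records there are. Several questions remain.
\begin{itemize}
\item Consider $d$ counting queries over $\{0,1\}^d$ with constant $\eps$. Are $\Omega(\log d)$ bits necessary when the error must be polynomial in $d$? By Theorem~\ref{thm:large}, no lower bound $c\log d$ with a fixed $c>0$ holds for error $n/100$ at all quasi-polynomial sizes $n$.
\item Are $\Omega(\log\log d)$ bits necessary for a histogram with $d$ bins and constant $\eps$? Our lower bound for this particular task is only a constant.
\item Our seed pairs come from the local lemma and a compactness argument. Can they be made explicit, so as to give a polynomial-time mechanism with $O(\log\log d)$ bits for histograms?
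\end{itemize}

\begin{thebibliography}{GKKM26}

\bibitem[Bec91]{Bec91} J. Beck. An algorithmic approach to the Lov\'asz local lemma. I. \emph{Random Structures \& Algorithms}, 1991.

\bibitem[CPS17]{CPS17} K. Censor-Hillel, M. Parter, and G. Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. In \emph{DISC}, 2017.

\bibitem[CSV25]{CSV25} C. L. Canonne, F. E. Su, and S. P. Vadhan. The randomness complexity of differential privacy. In \emph{ITCS}, pages 27:1--27:21, 2025.

\bibitem[DFH{\textsuperscript{+}}15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DS11]{DS11} A. Dranishnikov and M. Sapir. On the dimension growth of groups. \emph{Journal of Algebra}, 2011. arXiv:1008.3868.

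\bibitem[EL75]{EL75} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.

\bibitem[Ghe26]{Ghe26} S. Ghentiyala. Preprint, 2026, as cited in \cite{GKKM26} and \cite{KP26}.

\bibitem[GKKM26]{GKKM26} S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.

\bibitem[GL20]{GL20} S. L. Garfinkel and P. Leclerc. Randomness concerns when deploying differential privacy. In \emph{WPES}, 2020.

\bibitem[GRS12]{GRS12} A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing}, 2012.

\bibitem[HM25]{HM25} M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

\bibitem[HT10]{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

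\bibitem[HW41]{HW41} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[KP26]{KP26} N. P. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.

\bibitem[KY76]{KY76} D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 1976.

\bibitem[LC\"OL24]{LCOL24} Y. Liu, W.-N. Chen, A. \"Ozg\"ur, and C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

\bibitem[Lub93]{Lub93} M. Luby. Removing randomness in parallel computation without a processor penalty. \emph{Journal of Computer and System Sciences}, 1993.

\bibitem[McD89]{McD89} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[MV15]{MV15} M. Mirzakhani and J. Vondr\'ak. Sperner's colorings, hypergraph labeling problems and fair division. In \emph{SODA}, 2015.

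\bibitem[New91]{New91} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.

\end{thebibliography}

\end{document}
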